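# Averaging projections and the excess in the space $BV(\mathbb R^d)$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks over which sets one can average a function without destroying its bounded variation. Throughout, $d\ge2$. A finite or infinite sequence of disjoint bounded sets $K_j\subset\mathbb R^d$ of positive measure defines the projection

$$Pf=f-\sum_j (f-f_{K_j})\mathbf 1_{K_j},\qquad f_K=\frac1{|K|}\int_K f. \tag{1}$$

We write $\|P\|$ for the best constant in $|Pf|_{BV}\le\|P\|\,|f|_{BV}$.

Such projections were used in the plane by Cohen, DeVore, Petrushev and Xu [5] to prove that Haar thresholding is stable in $BV$. Wojtaszczyk [12] extended this to all dimensions. His main result [12, Theorem 7] says that $P$ is bounded if the $K_j$ are connected open sets with Lipschitz boundary which satisfy, with a common constant,

$$\operatorname{Per}(G)\le C_0\operatorname{Per}(G;K)\quad\text{for open }G\subset K\text{ of finite perimeter with }|G|\le\tfrac12|K|. \tag{2}$$

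The application to thresholding was later carried over to compactly supported wavelets [2]. Bounds for projections on meshes and grids can be found in [4] and [8]. We know of no earlier condition on general shapes that is both necessary and sufficient.

Condition (2) says that a surface which splits $K$ must have large area inside $K$. We allow the surface to avoid $K$, provided that the detour costs area. The cost is measured by De Giorgi's excess $\operatorname{exc}(E;A)=|D\mathbf 1_E|(A)-|D\mathbf 1_E(A)|$. Let $K^*=\{x:\operatorname{dist}(x,K)<10\operatorname{diam}K\}$, and let $\Lambda(K)\in[0,\infty]$ be the best constant in

$$\big|(\mathbf 1_E-(\mathbf 1_E)_K)\mathbf 1_K\big|_{BV}\le\Lambda(K)\big(\operatorname{Per}(E;\overline K)+\operatorname{exc}(E;K^*)\big), \tag{3}$$

where $E$ runs over sets of locally finite perimeter.

Our main result is Theorem 2, which requires neither connectedness nor a Lipschitz boundary. Suppose that each ball of radius $r$ meets at most $m$ of the sets $K_j$ of diameter at least $r$. Then

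$$\|P\|\le 1+C(d)\,m\sup_j\Lambda(K_j).$$

Conversely, for every $K$, the supremum of $\|P\|$ over disjoint families of similar copies of $K$ is at least $c(d)\Lambda(K)$. Similar copies may be rotated.

Condition (2) bounds both $m$ and $\Lambda$, so this contains the theorem of [12]. For a class of shapes with uniform measure density, a uniform bound in (3) is *necessary and sufficient* for all disjoint arrangements to give bounded projections, and it determines the worst norm up to constants (Corollary 6). This characterizes shapes, not individual arrangements. The factor $m$ cannot be dropped, and the order $m\Lambda$ is attained.

For one bounded open set with Lipschitz boundary, possibly disconnected, the criterion is elementary (Theorem 3). All disjoint families of its similar copies give bounded projections if and only if no hyperplane separates it.

The proof has two new ingredients.

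1. A set of finite perimeter can be flattened around each $K_j$, without being changed on $K_j$, so that the remaining excesses are summable (Theorem 1).
2. A set for which (3) requires a large constant can be reproduced at many scales along one surface, which forces $\|P\|$ to be large (Lemma 5).

The first rests on an averaged form of De Giorgi's decay lemma. For that lemma and its proof by mollification see [6], and for versions involving the deviation from minimality see Tamanini [11]. We prove the form we need. The idea of making successive local replacements, and paying for irregularity with the area saved, comes from Young [13]. See also [10], and [3] for summation over scales.

## 2 Basic properties of the excess

We use the standard theory of $BV$ as in [1] and [6]: semicontinuity, compactness, the co-area formula, slicing, and the trace and relative isoperimetric inequalities on Lipschitz domains. We write $|f|_{BV}=|Df|(\mathbb R^d)$ and $\operatorname{Per}(E;A)=|D\mathbf 1_E|(A)$. Sets called $E,F,G$ have locally finite perimeter and are identified with their indicators.

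We put $p=d/(d-1)$, $x=(x',x_d)$ and $H_a=\{x_d>a\}$. The open balls of radius $r$ about the origin in $\mathbb R^d$ and $\mathbb R^{d-1}$ are $B_r$ and $B'_r$. Constants $C,c$ depend only on $d$. A *cutoff* is a smooth compactly supported function with values in $[0,1]$ and gradient at most $C$.

The excess of $f$ on a Borel set $A$ is

$$\operatorname{exc}(f;A)=|Df|(A)-|Df(A)|=\min_{|\nu|=1}\big(|Df|(A)-\nu\cdot Df(A)\big). \tag{4}$$

**Lemma 1.**

(a) *The excess is nonnegative and superadditive on disjoint sets, hence increasing in $A$.*

(b) *If $f-g$ has compact support in a bounded open set $U$, then $Df(U)=Dg(U)$.*

(c) $\operatorname{Per}(E;B_{10})\le\operatorname{exc}(E;B_{10})+C$.

(d) *If $\operatorname{exc}(E_n;B_{10})\to0$, then a subsequence converges in $L_1(B_{10})$ to a half-space. If $\nu=e_d$ attains the minimum in (4) for every $n$, the limit is some $H_a$.*

*Proof.* Part (a) is the triangle inequality, and (b) and (c) follow from the divergence theorem. In (d), by (c), we may assume that $E_n\to E$ and that the minimizing directions converge to some $\nu$. Semicontinuity gives $|D\mathbf 1_E|=\nu\cdot D\mathbf 1_E$ in $B_{10}$. So $\mathbf 1_E$ is there a nondecreasing function of $x\cdot\nu$. □

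For a vector or a vector measure $v$ put $\psi(v)=|v|-v_d$. Then $\psi$ is sublinear and $0\le\psi(v)\le2|v|$. After a rotation, $\operatorname{exc}(E;B_{10})=\psi(D\mathbf 1_E)(B_{10})$.

For graphs we use $\Psi(w)=\sqrt{1+|w|^2}-1$. If $\alpha$ is an $\mathbb R^{d-1}$-valued measure on $\mathbb R^{d-1}$, then $\Psi(\alpha)$ is the measure $\psi(\alpha,dx')$. The formula $\psi(w,t)=|w|^2/(\sqrt{|w|^2+t^2}+t)$ for $t\ge0$ gives, for $s\ge 0$ and $0<\tau<1$,

$$\Psi(s\alpha)\le\max(s,s^2)\Psi(\alpha),\qquad \Psi(\alpha+\beta)\le\frac{\Psi(\alpha)}{1-\tau}+\frac{\Psi(\beta)}{\tau}. \tag{5}$$

If $h$ has bounded variation and $G=\{x_d>h(x')\}$, then by [6, Chapter 14]

$$\psi(D\mathbf 1_G)(A\times\mathbb R)=\Psi(Dh)(A). \tag{6}$$

Finally, for $h\in BV(B'_4)$ and $z\in\mathbb R^{d-1}$,

$$\int_{B'_4\cap(B'_4-z)}\Psi\big(h(x'+z)-h(x')\big)\,dx'\le\max(|z|,|z|^2)\,\Psi(Dh)(B'_4). \tag{7}$$

For smooth $h$ this follows from (5) and Jensen's inequality along segments. Mollification gives the general case.

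## 3 Sets of small excess

We first approximate a set of small excess by a graph, with an error that is a small multiple of the excess. Let $Z=B'_4\times(-8,8)\subset B_{10}$.

**Lemma 2.** *For $0<\eta\le\frac14$ there is $\varepsilon=\varepsilon(\eta,d)>0$ such that, if $\xi=\psi(D\mathbf 1_E)(B_{10})\le\varepsilon$, one of the following holds.*

(i) $\min(|E\cap B_3|,|B_3\setminus E|)\le\eta\xi$.

(ii) *There are $h\in BV(B'_4)$ with $|h|\le7$ and a positive measure $\lambda$ on $B'_4$ such that, with $G=\{x_d>h(x')\}$ and $\mu=(-Dh,dx')$,*

$$|(E\triangle G)\cap Z|\le8\eta\xi, \tag{8}$$

$$\int\varphi\,d\lambda\le\int_{B'_4\times(-7,7)}\varphi(x')\,d\psi(D\mathbf 1_E)+4\eta\xi\quad\text{for Borel }0\le\varphi\le1, \tag{9}$$

$$\operatorname{exc}(E;A\times(-6,6))\le\lambda(A)-\psi(\mu(A))\quad\text{for Borel }A\subset B'_4. \tag{10}$$

*In particular, $\Psi(Dh)\le\lambda$ and $\lambda(B'_4)\le2\xi$.*

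*Proof.* Let $\delta>0$ be small in terms of $\eta$ and $d$. By Lemma 1(d), if $\varepsilon$ is small then $|(E\triangle H_a)\cap B_{10}|\le\delta$ for some $a$.

Suppose $a>-4$. Put $b=\min(a,4)$, $W_s=B'_4\times(-8,s)$ and $v(s)=|E\cap W_s|$. Then $v(b)\le\delta$. For almost every $s\in[b-\eta,b]$, the relative isoperimetric inequality gives

$$v(s)^{1/p}\le C_1\operatorname{Per}(E;W_s)\le C_1\big(\xi+D_d\mathbf 1_E(W_s)\big)\le C_1(\xi+v'(s)),$$

where $C_1=C_1(d)$. If $v(b-\eta)^{1/p}>2C_1\xi$, then $(v^{1/d})'\ge(2dC_1)^{-1}$ on this interval. This gives $v(b)\ge(\eta/(2dC_1))^d$, which is impossible for small $\delta$. Hence, for small $\varepsilon$,

$$v(b-\eta)\le(2C_1\xi)^p\le\eta\xi.$$

If $a<4$, the same argument applies to the complement of $E$ reflected in $\{x_d=0\}$.

Thus (i) holds if $|a|\ge4$. If $|a|<4$, we obtain

$$\int_{B'_4}\phi\,dx'\le2\eta\xi,\qquad\text{where }\ \phi(x')=\int_{\{|x_d|<8,\ |x_d-a|>\eta\}}|\mathbf 1_E-\mathbf 1_{H_a}|\,dx_d. \tag{11}$$

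In this case let $\omega(x_d)$ equal $1$ on $[-6,6]$, vanish outside $(-7,7)$, and be linear in between. On $B'_4\times\mathbb R$ define

$$f=\omega\mathbf 1_E+(1-\omega)\mathbf 1_{H_a},\qquad h(x')=7-\int_{-7}^7f\,dx_d,\qquad\lambda(A)=\psi(Df)(A\times\mathbb R).$$

Since $Df=\omega D\mathbf 1_E+\omega'(\mathbf 1_E-\mathbf 1_{H_a})e_d\,dx$, inequality (9) follows from (11). Integration in $x_d$ gives $Df(A\times\mathbb R)=\mu(A)$. So the right side of (10) equals $\operatorname{exc}(f;A\times\mathbb R)$, and (10) follows from Lemma 1(a).

Let $Y$ be the set of $x'\in B'_4$ for which $\mathbf 1_E(x',\cdot)$ is not essentially nondecreasing on $(-8,8)$. Each such line carries a downward jump, and $\psi(D\mathbf 1_E)\ge2(D_d\mathbf 1_E)^-$. By slicing, $|Y|\le\xi/2$.

For almost every $x'$ there is $t\in[a-\eta,a+\eta]$ with

$$\|f(x',\cdot)-\mathbf 1_{(t,\infty)}\|_{L_1(\mathbb R)}\le\phi(x')+2\eta\mathbf 1_Y(x').$$

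Indeed, on $Y$ take $t=a$, and off $Y$ choose $t$ so that the two functions agree on $(a-\eta,a+\eta)$. The same quantity bounds $|h(x')-t|$. Hence $\|f-\mathbf 1_G\|_1\le6\eta\xi$. Together with (11) this gives (8). □

The *deviation from minimality* of $E$ in an open ball $B$ is

$$\Delta(E;B)=\sup\{\operatorname{Per}(E;B)-\operatorname{Per}(F;B):E\triangle F\Subset B\}.$$

Suppose $0\le u\le1$ and $u=\mathbf 1_E$ outside a compact subset of $B$. The co-area formula and Lemma 1(b) give

$$\Delta(E;B)\ge\operatorname{Per}(E;B)-|Du|(B)=\psi(D\mathbf 1_E)(B)-\psi(Du)(B). \tag{12}$$

The following decay estimate needs no smallness assumption.

**Proposition 3.** *For every $\theta>0$ there is $\rho=\rho(\theta,d)\in(0,\frac14]$ such that every $E$ satisfies*

$$\frac1{|B_\rho|}\int_{B_1}\operatorname{exc}(E;B(x,\rho))\,dx\le\theta\operatorname{exc}(E;B_{10})+C\Delta(E;B_{10}). \tag{13}$$

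*Proof.* Write $S$ for the left side and $\Delta=\Delta(E;B_{10})$. Rotate so that $\xi=\operatorname{exc}(E;B_{10})=\psi(D\mathbf 1_E)(B_{10})$. Take $\eta$ and $\varepsilon$ as in Lemma 2. A superscript $\rho$ denotes averaging over balls of radius $\rho$, in $\mathbb R^d$ or in $\mathbb R^{d-1}$. There are three cases.

*Case 1: $\xi>\varepsilon$.* Let $\zeta$ be a cutoff in $B_2$ equal to $1$ on $B_1$, and put $u=\mathbf 1_E+\zeta(\mathbf 1_E^\rho-\mathbf 1_E)$. We have $\int_{B_2}|\mathbf 1_E^\rho-\mathbf 1_E|\le\rho\operatorname{Per}(E;B_3)$ and $|\zeta^\rho-\zeta|\le C\rho$. So (12) gives

$$\Delta\ge\int\zeta\big(|D\mathbf 1_E|^\rho-|(D\mathbf 1_E)^\rho|\big)dx-C\rho\operatorname{Per}(E;B_3)\ge S-C\rho(1+\varepsilon^{-1})\xi,$$

where the last step uses Lemma 1(c).

*Case 2: $\xi\le\varepsilon$ and (i) holds.* Both sides of (13) are unchanged by complementation, so assume $|E\cap B_3|\le\eta\xi$. Take $u=(1-\chi)\mathbf 1_E$, with $\chi$ a cutoff in $B_3$ equal to $1$ on $B_2$. Then

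$$\Delta\ge\operatorname{Per}(E;B_2)-C\eta\xi\ge S-C\eta\xi.$$

*Case 3: $\xi\le\varepsilon$ and (ii) holds.* Let $\zeta$ be a cutoff in $B'_2$ equal to $1$ on $B'_1$. Put $h_1=h+\zeta(h^\rho-h)$ and $G_1=\{x_d>h_1(x')\}$. Let $\chi(x)=\chi_1(x')\chi_2(x_d)$ be a cutoff in $Z$ with $\chi_1=1$ on $B'_3$ and $\chi_2=1$ on $[-7,7]$.

Since $|h|,|h_1|\le7$, the sets $G_1$ and $G$ agree wherever $\nabla\chi\ne0$. Apply (12) to $u=(1-\chi)\mathbf 1_E+\chi\mathbf 1_{G_1}$. By (6), (8) and (9),

$$\Delta\ge\int\chi_1\,d\lambda-\int\chi_1\,d\Psi(Dh_1)-C\eta\xi. \tag{14}$$

We have $Dh_1=(1-\zeta)Dh+\zeta Dh^\rho+(h^\rho-h)\nabla\zeta\,dx'$. Jensen's inequality, (5) and (7) give

$$\int\Psi((h^\rho-h)\nabla\zeta)\,dx'\le C\rho\xi.$$

Now use (5) with $\tau=\sqrt\rho$, convexity, and the bounds $\Psi(Dh)\le\lambda$, $\psi(\mu^\rho)\le\lambda^\rho$ and $\lambda(B_4')\le2\xi$. We get

$$\int\chi_1\,d\Psi(Dh_1)\le\int(\chi_1-\zeta)\,d\lambda+\int\zeta\,\psi(\mu^\rho)\,dx'+C\sqrt\rho\,\xi.$$

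Also $\int\zeta\,d\lambda\ge\int\zeta\lambda^\rho\,dx'-C\rho\xi$. Therefore (14) yields

$$\int\zeta\big(\lambda^\rho-\psi(\mu^\rho)\big)dx'\le\Delta+C(\eta+\sqrt\rho)\xi.$$

Balls of radius $\rho$ whose centres lie $2\rho$ apart on a vertical line are disjoint. So Lemma 1(a) and (10) give

$$\int_{-1}^1\operatorname{exc}(E;B((x',t),\rho))\,dt\le2\rho|B'_\rho|\big(\lambda^\rho(x')-\psi(\mu^\rho(x'))\big).$$

Integrating over $B'_1$, we obtain $S\le C\Delta+C(\eta+\sqrt\rho)\xi$.

To finish, choose $\eta$ small in terms of $\theta$, which fixes $\varepsilon$. Then choose $\rho$ small. □

## 4 Geometric conditions

From now on $K$ and $K_j$ are bounded measurable sets of positive measure. Put

$$V_K(f)=|(f-f_K)\mathbf 1_K|_{BV},$$

so that the left side of (3) is $V_K(E)$. The functional $V_K$ depends only on $f|_K$ and is a supremum of continuous linear functionals on $L_1(K)$. It is therefore lower semicontinuous and satisfies Minkowski's integral inequality. The constant $\Lambda(K)$ is invariant under similarities.

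The *overlap* of a sequence $(K_j)$ is

$$m=\sup_{x,r}\#\{j:\operatorname{diam}K_j\ge r,\ K_j\cap B(x,r)\ne\emptyset\}.$$

Every point lies in at most $m$ of the closures $\overline{K_j}$. By covering, for $A\ge1$ a ball of radius $Ar$ meets at most $CA^dm$ of those closures whose diameter is at least $r$.

We say that $K$ has *density* $\kappa>0$ if

$$|K\cap B(x,r)|\ge\kappa r^d\qquad\text{for }x\in K,\ 0<r\le\operatorname{diam}K. \tag{15}$$

Comparing volumes in $B(x,2r)$ shows that disjoint sets of density $\kappa$ have overlap at most $|B_2|/\kappa$.

**Proposition 4.** *Let $K$ be a bounded connected open set with Lipschitz boundary satisfying (2). Then $\Lambda(K)\le C'$ and $K$ has density $\kappa$, where $C'$ and $\kappa$ depend only on $C_0$ and $d$.*

*Proof.* Lemma 7 of [12] states that $\int_{\partial K}|\operatorname{tr}\mathbf 1_G-(\mathbf 1_G)_K|\le C(C_0,d)\operatorname{Per}(G;K)$ for $G\subset K$ of finite perimeter. This gives (3), even without the excess.

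For $x\in K$ let $v(s)=|K\cap B(x,s)|$. As long as $v(s)\le|K|/2$, the isoperimetric inequality and (2) give $v^{1/p}\le CC_0v'$ almost everywhere. Hence $v(s)\ge\kappa_1s^d$ for such $s$, with $\kappa_1=\kappa_1(C_0,d)$.

There are two disjoint balls of radius $\frac14\operatorname{diam}K$ centred in $K$, and one of them contains at most half of $K$. So $|K|/2\ge\kappa_1(\frac14\operatorname{diam}K)^d$. Thus (15) holds with $\kappa=4^{-d}\kappa_1$. □

The sets $K_j^*$ may overlap at arbitrarily many scales, so we cannot simply add up the inequalities (3). We first modify $E$ away from $K_j$, in a different way for each $j$.

**Theorem 1.** *Let $K_1,\dots,K_n$ have overlap $m$, and let $E$ be a bounded set of finite perimeter. There are sets $E_1,\dots,E_n$ of finite perimeter such that $E_j$ coincides with $E$ in a neighbourhood of $\overline{K_j}$ and*

$$\sum_j\operatorname{exc}(E_j;K_j^*)\le Cm\operatorname{Per}(E). \tag{16}$$

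*Proof.* For a bounded set $F$ of finite perimeter put

$$X(F,s)=\frac1{|B_s|}\int_{\mathbb R^d}\operatorname{exc}(F;B(x,s))\,dx\le\operatorname{Per}(F).$$

Take $\theta=\frac12\,30^{-d}$ in Proposition 3 and put $\gamma=\rho/10$. Rescale (13) to $B(x,s)$ and integrate in $x$. This gives

$$X(F,\gamma s)\le\tfrac12 3^{-d}X(F,s)+Cs^{-d}\int\Delta(F;B(x,s))\,dx. \tag{17}$$

The last integrand is lower semicontinuous, hence measurable.

*Step 1: replacements at one scale.* By averaging, some translate of the lattice $3s\mathbb Z^d$ has the property that the balls $B$ of radius $s$ centred at its points satisfy

$$\sum_B\Delta(F;B)\ge(3s)^{-d}\int\Delta(F;B(x,s))\,dx.$$

These balls are disjoint, and only finitely many have $\Delta(F;B)>0$. In each of those, modify $F$ on a compact subset so that the perimeter decreases by an amount $\delta(B)\ge\frac12\Delta(F;B)$. Call the resulting set $F'$, and put $\delta=\sum_B\delta(B)=\operatorname{Per}(F)-\operatorname{Per}(F')$.

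Let $U\subset B(x,3s)$ be the union of $B(x,s)$ and the chosen balls that meet it. Lemma 1(a),(b), applied in $U$, gives

$$\operatorname{exc}(F;B(x,s))\le\operatorname{exc}(F';B(x,3s))+\sum_{B\cap B(x,s)\ne\emptyset}\delta(B).$$

Hence $X(F,s)\le3^dX(F',3s)+2^d\delta$. By (17),

$$X(F,\gamma s)\le\tfrac12X(F',3s)+C\delta. \tag{18}$$

*Step 2: all scales.* Let $L=3/\gamma\ge120$ and $s_k=L^ks_0$, where $0<s_0<\min_j\operatorname{diam}K_j$. Put $F_0=E$, and obtain $F_k$ from $F_{k-1}$ by Step 1 with $s=s_k$. We call the balls used the balls of stage $k$.

Let $\delta_k=\operatorname{Per}(F_{k-1})-\operatorname{Per}(F_k)$ and $X_k=X(F_k,3s_k)$. Then (18) reads $X_{k-1}\le\frac12X_k+C\delta_k$. Since $X_k\le\operatorname{Per}(E)$, summing over $1\le k\le l$ and letting $l\to\infty$ gives

$$\sum_k\delta_k\le\operatorname{Per}(E),\qquad\sum_kX_k\le C\operatorname{Per}(E). \tag{19}$$

*Step 3: omitting the replacements near one set.* Fix $K=K_j$ and a point $x_j\in K$. Define $k=k(j)\ge1$ by $s_{k-1}<22\operatorname{diam}K\le s_k$. Put

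$$Y_0=\overline K,\qquad Y_i=\{x:\operatorname{dist}(x,K)\le2(s_1+\dots+s_i)\}.$$

Call a ball of stage $i\le k$ *near $K$* if it meets $Y_{i-1}$. Such a ball lies in $Y_i$.

Starting from $G_0=E$, we construct sets $G_i$ that agree with $F_i$ outside $Y_i$. In a ball of stage $i$ that is not near $K$, we have $G_{i-1}=F_{i-1}$. There we make the same replacement as in Step 2, with the same decrease of perimeter. In the near balls we do nothing. The resulting set $G_i$ agrees with $F_i$ outside $Y_i$.

Put $E_j=G_k$. It differs from $E$ only within a compact set disjoint from $\overline K$, and

$$\operatorname{Per}(E_j)-\operatorname{Per}(F_k)=\sum_{B\text{ near }K_j}\delta(B).$$

The ball $U=B(x_j,\frac52s_k)$ contains $K^*$ and the compact set $Y_k$. By Lemma 1(b), the last sum equals $\operatorname{exc}(E_j;U)-\operatorname{exc}(F_k;U)$. Moreover $U\subset B(x,3s_k)$ whenever $x\in B(x_j,s_k/2)$. Therefore

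$$\operatorname{exc}(E_j;K_j^*)\le\sum_{B\text{ near }K_j}\delta(B)+\frac1{|B_{s_k/2}|}\int_{B(x_j,s_k/2)}\operatorname{exc}(F_k;B(x,3s_k))\,dx. \tag{20}$$

*Step 4: summation.* If $k(j)\ge i$, then $\operatorname{diam}K_j>s_i/(22L)$, and $L$ depends only on $d$. If a ball of stage $i$ is near $K_j$, then the concentric ball of radius $2s_i$ meets $\overline{K_j}$. So each ball is near at most $Cm$ of the sets $K_j$.

Likewise, for fixed $k$, each point lies in at most $Cm$ of the balls $B(x_j,s_k/2)$ with $k(j)=k$. Summing (20), we bound the left side of (16) by $Cm\sum_k(\delta_k+X_k)$. Now (19) completes the proof. □

## 5 Projections

Let $N(K)\in[1,\infty]$ be the supremum of $\|P\|$ over finite families of similar copies of $K$ with pairwise disjoint closures.

**Theorem 2.** *There is a constant $C=C(d)$ with the following properties.*

(a) *Let $(K_j)$ be a finite or infinite sequence of disjoint bounded measurable sets of positive measure. Suppose that its overlap $m$ and $\Lambda=\sup_j\Lambda(K_j)$ are finite. Then*

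$$\sum_j|(f-f_{K_j})\mathbf 1_{K_j}|_{BV}\le Cm\Lambda|f|_{BV}\qquad\text{for all }f\in BV(\mathbb R^d). \tag{21}$$

*In particular, $\|P\|\le1+Cm\Lambda$.*

(b) *Every bounded measurable set $K$ of positive measure satisfies $\Lambda(K)\le CN(K)$.*

Part (b) requires a lemma. Write $N=N(K)$ and suppose it is finite. If finitely many similar copies $K_j$ of $K$ have disjoint closures, then the summands in (1) have disjoint compact supports. Hence

$$\sum_jV_{K_j}(f)=|f-Pf|_{BV}\le2N|f|_{BV}. \tag{22}$$

**Lemma 5.** *Suppose $N=N(K)<\infty$. Let $u:\mathbb R^d\to[0,1]$ have locally bounded variation and equal $\mathbf 1_{H_a}$ outside a compact set. Then*

$$V_K(u)\le2N\big(|Du|(\overline K)+\psi(Du)(\mathbb R^d)\big). \tag{23}$$

*Proof.* First let $u=\mathbf 1_F$, where $F$ is polyhedral, meaning that its boundary lies in finitely many hyperplanes. Put

$$v=V_K(F),\qquad q=\operatorname{Per}(F;\overline K),\qquad y=\psi(D\mathbf 1_F)(\mathbb R^d).$$

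Translate so that $a=0$. Fix a cylinder $Q=B'_R\times(-R,R)$ containing the closures of $K$ and $F\triangle H_0$. By Lemma 1(b), $\operatorname{Per}(F;Q)=|B'_R|+y$.

We construct bounded polyhedral sets $F_n$ and finite families $\mathcal F_n$ of similar copies of $K$ with disjoint closures. Let $F_0$ be a cube and let $\mathcal F_0$ be empty. Let $a_n$ be the perimeter of $F_n$ outside the closures of the members of $\mathcal F_n$. Near almost every point of this part of the boundary, $F_n$ is a half-space.

Vitali's covering theorem, applied in each face, gives finitely many similarities $T_i$, with ratios $r_i$, such that:

- the cylinders $T_i\overline Q$ are disjoint from each other and from the closures of the members of $\mathcal F_n$;
- $F_n=T_iH_0$ in $T_iQ$;
- $t_n:=\sum_ir_i^{d-1}\ge a_n/(2|B'_R|)$.

Replace $F_n$ by $T_iF$ in each $T_iQ$, and add the sets $T_iK$ to the family. This defines $F_{n+1}$ and $\mathcal F_{n+1}$. Nothing changes near the earlier copies of $K$. So, with $\tau_n=t_0+\dots+t_{n-1}$,

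$$\sum_{K'\in\mathcal F_n}V_{K'}(F_n)=\tau_nv,\qquad\operatorname{Per}(F_n)=a_0+\tau_ny,\qquad a_n=a_0+\tau_n(y-q).$$

By (22), $\tau_nv\le2N(a_0+\tau_ny)$. If $\tau_n\to\infty$, then $v\le2Ny$. Otherwise $\tau_n\to\tau\in(0,\infty)$, so $t_n\to0$ and $a_n\to0$. Then $a_0+\tau y=\tau q$, and $v\le2Nq$. This proves (23) for polyhedral sets.

For general $u$, let $u_\delta$ be a mollification. Let $w$ be the piecewise affine interpolant of $u_\delta$ on the standard triangulation of a fine cubic grid. Outside a compact set, independent of the grid, both $u_\delta$ and $w$ are nondecreasing functions of $x_d$ alone.

For $0<t<1$, the set $\{w>t\}$ is therefore polyhedral and equals a half-space $\{x_d>a_t\}$ outside a compact set. Integrating in $t$ proves (23) for $w$. As the grid is refined, $w\to u_\delta$ and $\nabla w\to\nabla u_\delta$ uniformly, so (23) holds for $u_\delta$. Finally,

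$$\psi(Du_\delta)(\mathbb R^d)\le\psi(Du)(\mathbb R^d),\qquad\limsup_{\delta\to0}|Du_\delta|(\overline K)\le|Du|(\overline K).$$

Semicontinuity of $V_K$ gives (23). □

*Proof of Theorem 2.* (a) It suffices to prove (21) for finite sequences. For a bounded set $E$ of finite perimeter, apply (3) to the sets $E_j$ of Theorem 1. Since $E_j=E$ near $\overline{K_j}$,

$$\sum_jV_{K_j}(E)\le\Lambda\sum_j\big(\operatorname{Per}(E;\overline{K_j})+\operatorname{exc}(E_j;K_j^*)\big)\le Cm\Lambda\operatorname{Per}(E).$$

For $f\in C_c^\infty$, write $f=\int_0^\infty(\mathbf 1_{\{f>t\}}-\mathbf 1_{\{f<-t\}})\,dt$ and use the co-area formula to get (21). For $f\in BV$, take $f_n\in C_c^\infty$ with $f_n\to f$ in $L_1$ and $|f_n|_{BV}\to|f|_{BV}$, and use semicontinuity. The series in (1) converges in $L_1$, so (21) bounds $\|P\|$.

(b) Assume $N<\infty$, $\operatorname{diam}K=1$ and $0\in K$. Then $\overline K\subset B_2$ and $B_{10}\subset K^*$. Given $E$, rotate so that $\xi=\operatorname{exc}(E;B_{10})=\psi(D\mathbf 1_E)(B_{10})$. Take $\eta=\frac14$ and the corresponding $\varepsilon$ in Lemma 2. Let $\chi$ be a cutoff in $B_3$ equal to $1$ on $B_2$. By (22),

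$$V_K(E)=V_K(\chi\mathbf 1_E)\le2N|\chi\mathbf 1_E|_{BV}.$$

If $\xi>\varepsilon$, Lemma 1(c) gives $|\chi\mathbf 1_E|_{BV}\le\xi+C\le C\xi$.

If $|E\cap B_3|\le\eta\xi$, then

$$|\chi\mathbf 1_E|_{BV}\le\int\chi\,d\psi(D\mathbf 1_E)-\int_E\partial_d\chi+\int_E|\nabla\chi|\le C\xi.$$

If $|B_3\setminus E|\le\eta\xi$, argue in the same way with the complement and the direction $-e_d$. In all these cases $V_K(E)\le CN\xi$.

There remains alternative (ii) of Lemma 2. Let $a$ be the mean of $h$ on $B'_4$, and let $\zeta$ be a cutoff in $B'_4$ equal to $1$ on $B'_3$. Put $h_2=a+\zeta(h-a)$ on $\mathbb R^{d-1}$.

Jensen's inequality and (7) give $\int_{B'_4}\Psi(h-a)\le C\xi$. By (5), $\Psi(Dh_2)(\mathbb R^{d-1})\le C\xi$. The function

$$u=\chi\mathbf 1_E+(1-\chi)\mathbf 1_{\{x_d>h_2(x')\}}$$

equals $\mathbf 1_E$ on $B_2$ and $\mathbf 1_{H_a}$ outside a compact set. Since $h_2=h$ on $B_3'$, (6) and (8) give $\psi(Du)(\mathbb R^d)\le C\xi$. Lemma 5 now yields

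$$V_K(E)\le CN\big(\operatorname{Per}(E;\overline K)+\xi\big).$$

Since $\xi\le\operatorname{exc}(E;K^*)$, this proves (b). □

By Proposition 4, part (a) contains Theorem 7 of [12]. Call a class $\mathcal K$ of sets *admissible* if $P$ maps $BV(\mathbb R^d)$ into itself for every disjoint sequence of sets similar to members of $\mathcal K$.

**Corollary 6.** *Let all members of $\mathcal K$ have density $\kappa$, and put $\Lambda=\sup_{K\in\mathcal K}\Lambda(K)$. Then $\mathcal K$ is admissible if and only if $\Lambda<\infty$. Moreover,*

$$c(1+\Lambda)\le\sup\|P\|\le C\kappa^{-1}(1+\Lambda),$$

*where the supremum is over all disjoint sequences of sets similar to members of $\mathcal K$.*

*Proof.* The estimates follow from Theorem 2 and the bound $m\le|B_2|/\kappa$.

If $\Lambda=\infty$, there are finite families, with projections $P_n$, such that $\|P_n\|>4^n$. By density and semicontinuity there are $f_n\in C_c^\infty$ with $|P_nf_n|_{BV}>4^n|f_n|_{BV}$. By similarities, move the $n$-th family and the support of $f_n$ into a ball of radius at most one, these balls having disjoint closures. Normalize so that $|f_n|_{BV}=2^{-n}$. Then $f=\sum f_n$ belongs to $BV$. For the union of the families, $Pf=\sum P_nf_n$ does not. □

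## 6 Admissible shapes

For a single set with Lipschitz boundary only flat cuts matter. The resulting condition is the one called non-separability in discrete geometry, which goes back to [7].

**Theorem 3.** *Let $K$ be a bounded open set with Lipschitz boundary, not necessarily connected. Then $\{K\}$ is admissible if and only if no hyperplane disjoint from $K$ has points of $K$ on both sides. In that case the corresponding projections are uniformly bounded.*

*Proof.* The set $K$ satisfies (15) for some $\kappa$. It has finitely many components $K^i$, and their closures are disjoint. By Corollary 6 we must decide when $\Lambda(K)<\infty$.

Suppose there is no separating hyperplane. The trace and Poincaré inequalities on the components give

$$V_K(E)\le C_K\Big(\operatorname{Per}(E;K)+\max_{i,l}|(\mathbf 1_E)_{K^i}-(\mathbf 1_E)_{K^l}|\Big). \tag{24}$$

If $\Lambda(K)=\infty$, take $E_n$ with $V_K(E_n)>n\big(\operatorname{Per}(E_n;\overline K)+\operatorname{exc}(E_n;K^*)\big)$. The maximum in (24) is at most one, so $\operatorname{Per}(E_n;\overline K)$ and $\operatorname{exc}(E_n;K^*)$ tend to zero.

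By Lemma 1(d), a subsequence converges near $\overline K$ to a half-space $H$. Semicontinuity gives $\operatorname{Per}(H;K)=0$. Thus $\partial H$ misses $K$, and $K$ lies on one side of it. Taking complements if necessary, we have $|E_n\cap K|\to0$. The relative isoperimetric inequality on each component now bounds the maximum in (24) by $C_K\operatorname{Per}(E_n;K)$. This contradicts the choice of $E_n$.

Conversely, suppose that $\{x_d=0\}$ misses $K$ and divides it into nonempty parts $K^+$ above and $K^-$ below. The sets $\overline{K^\pm}\cap\{x_d=0\}$ are compact and disjoint. Choose $g\in C_c^\infty(\mathbb R^{d-1})$ equal to $-1$ near the first and to $1$ near the second.

For small $t>0$, the graph of $tg$ passes strictly below $\overline{K^+}$ and strictly above $\overline{K^-}$. Hence $E_t=\{x_d>tg(x')\}$ satisfies

$$V_K(E_t)=V_K(H_0)>0,\qquad\operatorname{Per}(E_t;\overline K)=0,\qquad\operatorname{exc}(E_t;K^*)\le\int\Psi(t\nabla g)\to0.$$

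So $\Lambda(K)=\infty$. □

Our second criterion allows the interior of the set to be very irregular.

**Proposition 7.** *Suppose that, for some $x_0$ and $R$,*

$$S=\{R<|x-x_0|<2R\}\subset K\subset B(x_0,2R),$$

*and that $\operatorname{Per}(K;B(x,r))\le Ar^{d-1}$ for all balls. Then $\Lambda(K)\le CA$. Every disjoint sequence of connected sets of this kind, with a common $A$, satisfies $\|P\|\le CA$.*

*Proof.* Take $x_0=0$ and $R=1$. Then $c\le\operatorname{Per}(K)\le CA$. For $f=\mathbf 1_E$, the trace inequality on $S$ gives

$$|Df(B_2)|\le\int_{\partial B_2}|\operatorname{tr}f-f_S|\le C\operatorname{Per}(E;S).$$

Hence $g=(f-f_S)\mathbf 1_{B_2}$ satisfies $|g|_{BV}\le\operatorname{exc}(E;K^*)+C\operatorname{Per}(E;\overline K)$.

The Meyers–Ziemer inequality [9] states that $\int|\varphi|\,d\sigma\le CA\int|\nabla\varphi|$ for $\varphi\in C_c^\infty$, whenever $\sigma(B(x,r))\le Ar^{d-1}$ for all balls. Taking $\sigma=|D\mathbf 1_K|$ and using semicontinuity, we get $|g\mathbf 1_K|_{BV}\le CA|g|_{BV}$. Also $|g_K|\le C\|g\|_1\le C|g|_{BV}$. Thus $V_K(E)=V_K(g)\le CA|g|_{BV}$, which proves the first claim.

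For the second claim we bound the overlap. Consider the sets $K_j$ of diameter at least $r$ that meet $B(x,r)$, and let $S_j$ be their shells. If $S_j$ meets $B(x,2r)$, then $|S_j\cap B(x,3r)|\ge cr^d$. This happens for at most $C$ indices.

For every other index, $B(x,2r)$ lies in the hole of $S_j$. If there were two such indices, one shell, say $S_j$, would lie in the hole of the other, $S_i$. Then $K_i$ would have points both inside and outside $S_j$ without meeting it. This is impossible, because $K_i$ is connected. So $m\le C$, and Theorem 2 applies. □

REMARK: The following examples show the gain over (2) and the sharpness of Theorem 2.

1. Let $K$ be the union of three open unit balls centred at the vertices of an equilateral triangle of side $s>2$. One ball can be separated from the convex hull of the other two exactly when the height of the triangle is at least $2$. By Theorem 3, this shape is admissible exactly when $s<4/\sqrt3$. A union of two balls with disjoint closures is never admissible.

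2. Join $B_{1/2}$ to the shell $\{1<|x|<2\}$ by the rod $B'_\delta\times(0,\frac32)$, with $0<\delta<\frac14$. These are connected sets with Lipschitz boundary. Taking $G=B_{1/2}$ shows that their constants in (2) are at least $c\delta^{1-d}$. Nevertheless, by Proposition 7, all disjoint sequences of their similar copies have $\|P\|\le C$, even when $\delta$ varies along the sequence.

3. The order $m\Lambda$ in Theorem 2 is optimal. Given positive integers $n$ and $l$, take $nl$ open intervals $I_{j,i}\subset(0,1)$ with disjoint closures, and put
$$K_j=\{4^j<|x|<2\cdot4^j\}\cup\bigcup_{i=1}^l(B'_1\times I_{j,i}),\qquad j=1,\dots,n.$$
Then $m\le n$, and $\Lambda(K_j)\le Cl$ by Proposition 7. For $f=\mathbf 1_{B_2}$ we have $f_{K_j}\le\frac12$, so $V_{K_j}(f)\ge l|B'_1|$. The closures of the $K_j$ are disjoint, and therefore $\|P\|\ge cnl$. In particular, a bound on $\Lambda$ alone does not suffice.

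4. Corollary 6 can give the exact order of the worst norm. For $0<t\le\frac12$, consider a cube with a bent crack,
$$K=\{x\in(-1,1)^d:\ \big|x_d-t|x_1|\big|>t/10\}.$$
Its two components are uniformly Lipschitz, and (15) holds uniformly in $t$. We claim that $\Lambda(K)$, and hence $\sup\|P\|$ over disjoint similar copies, is comparable to $t^{-2}$.

   For $E=\{x_d>t|x_1|\}$ we have $V_K(E)\ge c$, $\operatorname{Per}(E;\overline K)=0$ and $\operatorname{exc}(E;K^*)\le Ct^2$. This gives the lower bound.

   For the upper bound, let $q=\operatorname{Per}(E;K)$ and let $c_0=c_0(d)$ be small. By (24), $V_K(E)\le C(1+q)$, which suffices if $q\ge c_0t$. Suppose $q<c_0t$. On each component, $\mathbf 1_E$ is within $Cq$ in $L_1$ of one of the constants $0,1$. The same holds for its traces on the boundary and on $\{x_1=0\}$. If the two constants agree, then $V_K(E)\le Cq$.

   Otherwise we may assume that the constant is $1$ on the upper component. Let $v^\pm=D\mathbf 1_E\big((-1,1)^d\cap\{\pm x_1>0\}\big)$. The divergence theorem gives $|v^\pm|\le C$ and
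$$\mp v_1^\pm\ge\tfrac45\,2^{d-2}t-Cq\ge t/2.$$
For any unit vector $\nu$, one of these two vectors $v$ has $v_1\nu_1\le0$. It satisfies $|v|-\nu\cdot v\ge v_1^2/(2|v|)\ge ct^2$. By (4), $\operatorname{exc}(E;K^*)\ge ct^2$, while $V_K(E)\le C$. This proves the claim.
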